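# Regeneration in Generalized Autoregressive Moving Average and Other Observation-Driven Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Markov chain behind a discrete-valued observation-driven time series is usually not φ-irreducible. Existing work either adds noise to the model, which changes the likelihood, or does without the theory of irreducible chains. We show that irreducibility can be recovered with no change to the law of the observations. Under continuity and integrability conditions, a stationary ergodic model whose recursion has a negative Lyapunov exponent splits into independent, identically distributed cycles. It is therefore a function of a positive Harris recurrent chain. Quantitative versions of these conditions, together with drift and reachability, make that chain geometrically ergodic.

For discrete-valued Generalized Autoregressive Moving Average (GARMA) models of any order we obtain an exact criterion. Assume a drift condition, regularity of the observation law, and an initial state with a continuous density. Then the observations are a function of a Harris recurrent chain if and only if the moving-average polynomial has no root on the unit circle. As an application, we give an explicit, asymptotically normal and efficient estimator for identifiable Poisson log-link GARMA models with a stable skeleton and no such root, whether or not they are invertible.

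Keywords: regeneration; Harris recurrence; irreducibility; count time series; invertibility; maximum likelihood.

## 1 Introduction

Much of the limit theory for nonlinear time series rests on regeneration. A Harris recurrent chain can be split into cycles (Nummelin, 1978), and this reduces questions about the chain to questions about independent or nearly independent variables. Mixing rates, limit theorems, deviation bounds and resampling methods can all be derived in this way.

Observation-driven models for counts appear to lie outside this theory. Their state is a deterministic function of its initial value and of discrete observations. Each initial value therefore leads to its own countable set of states, and in general the chain is not φ-irreducible.

Woodard, Matteson and Henderson (2011) took two routes around this difficulty for first-order GARMA models. Following Fokianos et al. (2009), they added noise of scale $\sigma$ to the state. This restores irreducibility, but the resulting likelihood approximates the original one only for a fixed sample size $n$, and the limits $\sigma\to0$ and $n\to\infty$ are hard to exchange. They also used Feller properties to prove uniqueness of the stationary distribution without noise. They left higher orders and the asymptotic theory of estimation open.

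We ask whether some other, irreducible, chain produces exactly the same observations. Rapid mixing does not guarantee this (Berbee and Bradley, 1984). We show that such a chain exists when a stationary ergodic model is locally contracting on average and satisfies an integrability condition. At suitable random times the state can be reset to one fixed value. The resets move it by less than any prescribed $\sigma$ and leave every observation unchanged, so there are no limits to exchange.

For linear recursions, contraction is not the true boundary. Consider a discrete-valued GARMA model that satisfies drift and regularity conditions and is started from a continuous density. We prove that it regenerates whenever its moving-average polynomial has no unit root, even if errors in the state grow exponentially. With a unit root, no Harris recurrent chain can produce its observations. We then use regeneration to obtain efficient estimation for stable, identifiable Poisson log-link models of every order without such roots.

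Ergodicity and likelihood theory under contraction conditions were developed by Neumann (2011), Douc et al. (2013), Davis and Liu (2016), Sim et al. (2021) and Doukhan et al. (2023). Doukhan and Neumann (2019) combine drift with contraction in the state alone, and obtain β-mixing at a rate $\kappa^{\sqrt n}$. Hairer et al. (2011) obtain geometric convergence in Wasserstein distance without irreducibility. These results do not provide independent cycles, and the likelihood theory assumes invertibility (see also Blasques et al., 2018).

The closest results on regeneration concern chains of infinite order (Lalley, 1986; Berbee, 1987; Comets et al., 2002) and Hawkes processes (Raad, 2019). The former use bounds that are uniform over the past. Such bounds fail for a Poisson model with unbounded mean, where the conditional probability of each count has infimum zero. Our search for regeneration times follows Sznitman and Zerner (1999); see also Foss and Zachary (2013). The idea of cutting and regrowing expanding directions comes from hyperbolic dynamics (Young, 1998).

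Section 2 states the general results and Section 3 illustrates them. Section 4 gives the criterion for GARMA models, and Section 5 treats estimation. Most proofs are in the Appendix.

## 2 Regeneration of Observation-Driven Models

Let $S$ be a complete separable metric space, with distance written $|x-x'|$. The observations take values in a Polish space with a σ-finite measure $dy$. Writing $Y_{m:n}=(Y_m,\ldots,Y_n)$, the model is

$$Y_n\mid X_0,Y_{0:n-1}\sim p(\cdot\mid X_n),\qquad X_{n+1}=F_{Y_n}(X_n). \tag{1}$$

We assume throughout that the density $p(y|x)$ and the update $F_y(x)$ are jointly measurable and continuous in $x$. For a finite word $y$, $F_y$ denotes the corresponding composition of updates. The kernel $P$ of $\{X_n\}$ is weak Feller by Scheffé's lemma. We write $P_x$ and $E_x$ when $X_0=x$. Constants $C<\infty$ and $c>0$ may change from line to line.

**Definition 1.** *The process $Y$ is* regenerative *if, on an extended probability space, there are finite random times $0\le\tau_0<\tau_1<\cdots$ such that the cycles $Y_{\tau_j:\tau_{j+1}-1}$, $j\ge0$, are i.i.d. and independent of the initial word $Y_{0:\tau_0-1}$. It is* positively *regenerative if the cycle length has finite mean. It is* geometrically *regenerative if the cycle length has an exponential moment and its possible values have greatest common divisor one.*

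Let $\xi_n$ record the word that contains time $n$ and the position of $n$ in it. Then $\xi$ is a Markov chain, and $Y_n$ is a function of $\xi_n$. The final positions of words form an atom that is reached from every state, so $\xi$ is Harris recurrent. If $Y$ is discrete, $\xi$ has a countable state space.

In the positive case $\xi$ has a stationary distribution, and we call the resulting output the *stationary version* of $Y$. If $Y$ is already stationary, it has the law of this version. In the geometric case $\xi$ is geometrically ergodic (Meyn and Tweedie, 1993, Chap. 15), and the stationary version is β-mixing at a geometric rate (Bradley, 2005, Sec. 3). The process $Y$ can then be coupled to agree with its stationary version from a finite time onward, and this time has an exponential moment if $\tau_0$ does.

### 2.1 Regeneration of a Stationary Process

Two quantities describe the effect of a small change in the state. The first concerns the observation law:

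$$\delta(x,r)=1-\int\inf_{|x'-x|<r}p(y|x')\,dy .$$

The second concerns the recursion. Fix $\sigma>0$ and put $x_k=F_{Y_{0:k-1}}(x)$. Define

$$\Lambda_n=\sup\left\{\frac{|x_n-X_n|}{|x-X_0|}:\ x\ne X_0,\ \ |x_k-X_k|<\sigma\text{ for }0\le k<n\right\},$$

with $\Lambda_0=1$ and $\sup\emptyset=0$. This sequence is submultiplicative along the path and decreases when $\sigma$ decreases.

**Theorem 1.** *Let $X_0\sim\pi$, where $\pi$ is an ergodic stationary distribution for (1). Suppose that*

*(a) for some $\sigma>0$, $E\log^+\Lambda_1<\infty$ and $E\log\Lambda_n<0$ for some $n$;*

*(b) $\sum_{k\ge1}E\,\delta(X_0,2^{-k})<\infty$.*

*Then $Y$ is positively regenerative. The times $\tau_j$ and a point $x_*\in S$ can be chosen so that*

$$|F_{Y_{\tau_j:n-1}}(x_*)-X_n|<\sigma\qquad\text{for all } j\ge0,\ n\ge\tau_j. \tag{2}$$

*If $\pi$ is ergodic for every power of $P$, then $\xi$ is aperiodic, and so $Y$ is β-mixing.*

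Suppose that $S=\mathbb R^d$, the updates are continuously differentiable, and $E\log^+\Lambda_1<\infty$ for some $\sigma$. As $\sigma\downarrow0$, $\Lambda_n$ decreases to the norm of the derivative of $F_{Y_{0:n-1}}$ at $X_0$. Condition (a) then says exactly that the top Lyapunov exponent is negative. This property is called local invertibility (Sorokin, 2011). Condition (b) holds if $\delta(x,r)\le G(x)r^\alpha$ for $r\le 1$, where $\alpha>0$ and $E\log^+G(X_0)<\infty$.

Condition (a) persists when $\sigma$ is reduced. By (2), the irreducible chain $\xi$ can thus be made to track the state to any accuracy from time $\tau_0$ onward, while reproducing the observations exactly. Theorem 1 is proved in Appendices A.1 and A.2.

### 2.2 Drift Conditions

The next result does not assume that a stationary distribution exists.

**Theorem 2.** *Suppose that there are a measurable $V:S\to[1,\infty)$ and constants $\sigma>0$, $\alpha\in(0,1]$ and $\beta\in(0,1)$ such that*

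*(c) $PV\le\beta V+C$;*

*(d) $E_x\Lambda_n^\alpha\le CV(x)\beta^n$ for all $x$ and $n$;*

*(e) $\delta(x,r)\le CV(x)r^\alpha$ for all $x$ and $r\le1$;*

*(f) there is a point $x_*$ such that, for all $R$ and $r>0$, some $k\ge1$ satisfies $\inf_{V(x)\le R}P_x(|X_k-x_*|<r)>0$.*

*Then $Y$ is geometrically regenerative for every initial distribution, always with the same cycle law. Moreover (2) holds, $P_x(\tau_0>n)\le CV(x)e^{-cn}$, and $P$ has a unique stationary distribution.*

Condition (d) holds whenever the maps $F_y$ are uniform contractions. Theorem 2 is proved in Appendix A.3.

### 2.3 Linear Recursions

When the recursion is linear, contraction can be dropped.

**Theorem 3.** *Let $S=\mathbb R^d$ and $F_y(x)=Mx+f(y)$. Let the observation space be countable, with $p(y|x)>0$ for all $x$ and $y$. Suppose that (c) holds with a continuous $V\ge1$ that tends to infinity as $|x|\to\infty$, and that*

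*(g) $\log p(y|\cdot)$ is Lipschitz on the unit ball about $x$ with constant $G(x,y)$, where $E_xG(x,Y_0)^\alpha\le CV(x)$ for some $\alpha\in(0,1]$.*

*If $M$ has no eigenvalue of modulus one and $X_0$ has a continuous density, then $Y$ is geometrically regenerative. Its stationary version does not depend on that density, and is the observation process of a stationary solution of (1). If all eigenvalues have modulus less than one, $X_0$ may have any distribution.*

The proof, in Appendix A.4, replaces the expanding coordinates by a random cube on which they are uniformly distributed. Treating this cube as an extra observation gives a contracting model, to which Theorem 2 applies. When $M$ has expanding directions, we do not claim that the stationary solution is unique.

## 3 Two Poisson Models

The threshold model of Woodard et al. (2011) has $Y_n\sim\text{Poisson}(\mu_n)$ and

$$\mu_{n+1}=\omega+a_iY_n+b_i\mu_n .$$

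Here $i=1$ if $Y_n$ lies in a given bounded interval that excludes zero, and $i=2$ otherwise. All coefficients are positive. Assume, as they do, that $b_1<1$ and $a_2+b_2<1$.

On $S=[\omega,\infty)$ we have $E_\mu\mu_1=(a_2+b_2)\mu+O(1)$, so (c) holds with $V=1+\mu$. The updates are uniform contractions, and $\delta(\mu,r)\le4r$. A run of zeros gives (f) with $x_*=\omega/(1-b_2)$. By Theorem 2, the unperturbed counts are a function of a geometrically ergodic chain on a countable state space.

The model of Davis et al. (2003) with Pearson residuals has $Y_n\sim\text{Poisson}(e^{X_n})$ and

$$X_{n+1}=\omega+a(Y_n-e^{X_n})e^{-X_n/2}.$$

For $a\neq 0$ these updates have no global Lipschitz constant. Every stationary solution has mean $\omega$ and variance $a^2$, and $\delta(x,r)\le2re^{(x+r)/2}$. This gives (b) and the integrability in (a). Since $E_x|F'_{Y_0}(x)|=|a|e^{x/2}$, Jensen's inequality bounds the Lyapunov exponent by $\log|a|+\omega/2$. Theorem 1 therefore applies to every ergodic stationary solution when $|a|<e^{-\omega/2}$.

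## 4 Generalized Autoregressive Moving Average Models

Let $g$ be a link function onto $\mathbb R$, and let $Y_n^*$ be a modification of $Y_n$ that lies in its domain. Write $Z_n=g(\mu_n)$ and $U_n=g(Y_n^*)$. The GARMA$(p,q)$ model without covariates (Benjamin et al., 2003) is

$$Y_n\mid\text{past}\sim\psi(\cdot\,;Z_n),\qquad Z_n=\gamma+\sum_{j=1}^p\rho_j(U_{n-j}-\gamma)+\sum_{j=1}^q\theta_j(U_{n-j}-Z_{n-j}).$$

Put $\rho(z)=1-\sum\rho_jz^j$ and $\theta(z)=1+\sum\theta_jz^j$. The model is *invertible* if all roots of $\theta$ lie outside the unit circle.

Let $d=\max(p,q)$, pad the coefficients with zeros, and set $a_j=\rho_j+\theta_j$. We use the state $X_n\in\mathbb R^d$ given by

$$Z_n=\gamma+X_n^{(1)},\qquad X_{n+1}^{(j)}=X_n^{(j+1)}-\theta_jX_n^{(1)}+a_j(U_n-\gamma), \tag{3}$$

where $X_n^{(d+1)}=0$. Thus $X_{n+1}=MX_n+a(U_n-\gamma)$. The nonzero eigenvalues of $M$ are the reciprocals of the roots of $\theta$. Every eigenvector of $M$ has a nonzero first coordinate.

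**Theorem 4.** *Consider (3) with a countable observation space and $\psi>0$. Suppose that*

- *(c) and (g) hold with a continuous $V\ge1$ that tends to infinity;*
- *for some bounded function $t$, the mean $m(z)=\sum_yt(y)\psi(y;z)$ is strictly increasing in $z$;*
- *$X_0$ has a continuous density.*

*Then the following are equivalent:*

*(i) $\theta$ has no root on the unit circle;*

*(ii) $Y$ is geometrically regenerative;*

*(iii) $Y$ has the law of a function of a Harris recurrent chain, positive or null.*

For the log link, the drift condition can be obtained from a deterministic recursion, in the manner of Chan and Tong (1985). Take $Y^*=\max(Y,c_0)$ with $c_0\in(0,1]$, and define the *skeleton*

$$\Psi(x)=Mx+a\max(x^{(1)},0).$$

We call it *stable* if $\Psi^k(x)\to0$ for every $x$.

**Corollary 5.** *The first two conditions of Theorem 4 hold for the Poisson and negative binomial log-link models when the skeleton is stable. They hold for the binomial logit-link model when it is invertible, whatever its autoregressive coefficients.*

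*Proof.* The skeleton is Lipschitz and positively homogeneous. By compactness of the unit sphere, every orbit halves its norm within a bounded number of steps. Orbits therefore decay exponentially and uniformly, and $|\Psi^l(x)|\le|x|/2$ for some $l$. Set $\kappa=2^{-1/l}$ and

$$N(x)=\sum_{k<l}\kappa^{-k}|\Psi^k(x)|.$$

Then $N$ is Lipschitz, $N(x)\ge|x|$, and $N(\Psi(x))\le\kappa N(x)$. Hence

$$N(X_1)\le\kappa N(X_0)+C+C|U_0-Z_0^+|.$$

A Poisson variable with mean $\mu$ satisfies $E(Y^*)^s\le C_s\max(1,\mu)^s$ for every real $s$. For $s<0$ this follows from $P(Y\le\mu/2)\le e^{-\mu/8}$. Thus $\sup_xE_xe^{s|U_0-Z_0^+|}<\infty$ for every $s>0$. With $V=e^{sN}$ we obtain $PV\le CV^\kappa\le V/2+C$. Condition (g) holds with $G=y+e^{z+1}$ and $\alpha\le\min(s,1)$.

The negative binomial law with shape $\nu$ is a gamma mixture of Poisson laws. The same bounds therefore hold for small $s$, with $G=y+\nu$. In the binomial case $U_n$ and $G$ are bounded, and we use $x\mapsto Mx$ in place of $\Psi$. In all three cases take $t(y)=\mathbf 1_{\{y>0\}}$. □

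For $p=q=1$ the skeleton is stable exactly when $\rho_1<1$, $\theta_1>-1$ and $\rho_1\theta_1>-1$. This region contains arbitrarily large values of $\theta_1$. Within it, the Poisson model started from a continuous density regenerates if and only if $\theta_1\ne1$.

### 4.1 Proof of Theorem 4

Theorem 3 shows that (i) implies (ii), and the chain $\xi$ shows that (ii) implies (iii). It remains to show that (iii) fails when $M$ has an eigenvalue $\zeta$ of modulus one.

Let $\ell\neq0$ be a complex row vector with $\ell M=\zeta\ell$, and put $I_n=\ell X_n$. Then $I_{n+1}$ is the image of $I_n$ under an isometry of $\mathbb C$ determined by $Y_n$. The law of $I_0$ has no atoms and there are countably many words. Hence $I_\tau$ has no atoms for any finite random time $\tau$.

**Proposition 6.** *There is a universally measurable function $\Phi$ such that, almost surely, $I_n=\Phi(Y_n,Y_{n+1},\ldots)$ for all $n$.*

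*Proof.* Given a state $x$ and a sequence $y$, let $x_k$ and $z_k$ be the values produced by (3). Call $(x,y)$ *typical* if

$$\limsup_n\frac1n\sum_{k<n}V(x_k)^{1/2}<\infty\qquad\text{and}\qquad\frac1n\sum_{k<n}\lambda^k[t(y_k)-m(z_k)]\to0$$

for every eigenvalue $\lambda$ of modulus one. This is a Borel property, and it is preserved by moving the time origin forward.

The pair $(X_0,Y)$ is almost surely typical, by the strong law for martingale differences with bounded second moments. For the first requirement, condition on $X_0$ and apply this law to $V^{1/2}(X_{k+1})-PV^{1/2}(X_k)$, using $PV^{1/2}\le\beta^{1/2}V^{1/2}+C$.

Suppose that $(x,y)$ and $(x',y)$ are both typical. Then $x_k-x_k'=M^k(x-x')$ is bounded along a subsequence. By the Jordan form, $x-x'=v+\sum_\lambda e_\lambda$, where $M^kv\to0$, $Me_\lambda=\lambda e_\lambda$ and $|\lambda|=1$. Consequently

$$h_k:=z_k-z_k'=\sum_\lambda e_\lambda^{(1)}\lambda^k+o(1).$$

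The second requirement gives $n^{-1}\sum_{k<n}h_k[m(z_k)-m(z_k')]\to0$. Every term in this sum is nonnegative.

If some $e_\lambda\ne0$, then $h_k$ is bounded and has positive mean square. So $|h_k|$ is bounded away from zero on a set of positive lower density. By the first requirement, $z_k$ is bounded on a subset that still has positive lower density. On that subset the terms are bounded away from zero, since $m$ is continuous and strictly increasing. This is a contradiction.

Hence $x-x'=v$, and $\ell v=0$ because $\zeta^k\ell v=\ell M^kv\to0$. We may therefore define $\Phi(y)=\ell x$ for any typical $(x,y)$. The graph of $\Phi$ is analytic, which gives universal measurability. □

Now suppose that (iii) holds. Splitting the Harris chain cuts $Y$, after an initial word, into words $w_1,w_2,\ldots$ that form a stationary one-dependent sequence (Asmussen, 2003, Sec. VII.3). Let $w_j$ begin at time $\tau_j$. We place these times on the same space as $X$ by sampling them conditionally on $Y$.

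By Proposition 6, $I_{\tau_j}=\Phi(w_jw_{j+1}\cdots)$. These variables have a common law $\nu$, and $I_{\tau_{j+1}}$ is independent of $w_1,\ldots,w_{j-1}$.

Choose $K$ words that together have probability at least $3/4$ under the law of $w_1$, and fix $\epsilon>0$. For large $j$, some function of $w_1,\ldots,w_{j-1}$ lies within $\epsilon$ of $I_{\tau_1}$ with probability at least $3/4$. Applying the isometries determined by these words gives the same statement for $I_{\tau_j}$.

Thus, with probability at least $1/2$, $I_{\tau_{j+1}}$ lies within $\epsilon$ of one of $K$ points determined by $w_1,\ldots,w_{j-1}$. By independence, some disc of radius $\epsilon$ has $\nu$-measure at least $1/(2K)$. Since $\epsilon$ is arbitrary, $\nu$ has an atom, which is impossible. □

## 5 Likelihood Inference

We now consider the Poisson log-link model, with parameter $\eta=(\gamma,\rho_1,\ldots,\rho_p,\theta_1,\ldots,\theta_q)$. When $\theta$ has no unit root, define the Laurent coefficients $b_j$ and the number $J$ by

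$$1-\frac{\rho(z)}{\theta(z)}=\sum_{j\in\mathbb Z}b_j(\eta)z^j\quad(|z|=1),\qquad J(\eta)=\frac1{2\pi}\int_0^{2\pi}\log|\theta(e^{it})|\,dt.$$

Our criterion is

$$\ell_n(\eta)=\sum_{k=0}^{n-1}\log\psi(Y_k;\widehat W_k(\eta))-nJ(\eta),\qquad \widehat W_k(\eta)=\gamma+\sum_{i=0}^{n-1}b_{k-i}(\eta)(U_i-\gamma).$$

For an invertible model $J=0$, and $\ell_n$ is the usual conditional log-likelihood. Otherwise the filter uses future observations, and $J$ is a Jacobian correction. Lii and Rosenblatt (1992) used such a correction for linear moving averages with continuous noise.

**Theorem 7.** *Let $K$ be a compact set of parameters for which $\theta$ has no root on the unit circle and $\rho(1)\ne0$. Let $\hat\eta_n$ maximize $\ell_n$ over $K$. Suppose that*

- *the true parameter $\eta_0$ is interior to $K$ and has a stable skeleton;*
- *at $\eta_0$, the polynomials $\rho$ and $\theta$ have no common root and $(\rho_p,\theta_q)\ne(0,0)$;*
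- *$X_0$ has a continuous density, or the model is invertible at $\eta_0$.*

*Then*

$$\sqrt n(\hat\eta_n-\eta_0)\Rightarrow N(0,\mathcal I^{-1}),$$

*where $\mathcal I$ is the limit in probability of $-n^{-1}\nabla^2\ell_n(\eta_0)$ and is positive definite. In the model with $X_0$ standard normal, $\hat\eta_n$ is regular and has the smallest asymptotic covariance among regular estimators.*

The other parameters in $K$ need not be stable, and the number of roots inside the unit circle need not be known. Theorem 7 is proved in Appendix A.5.

## A Appendix: Proofs

### A.1 Construction of the Regeneration Times

Enlarge each observation to $O_n=(Y_n,H_n,\varepsilon_n)$. Given the past and $Y_n$, the variable $H_n$ is uniform on $(0,p(Y_n|X_n))$. The $\varepsilon_n\in\{0,1\}$ are independent fair coins. Let $\mathcal F_n=\sigma(X_0,O_{0:n-1})$, and let $T$ denote the shift.

Fix $x_*$ and $r>0$. About $x_*$, let $B$ be the open ball of radius $r$, $B'$ the closed ball of radius $r/2$, and $B''$ the open ball of radius $r/4$. Put $A_{m,k}=F_{Y_{m:k-1}}(B)$, with $A_{m,m}=B$. We say that *trial $m$ passes step $k\ge m$* if

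$$\varepsilon_m=1,\qquad\operatorname{diam}A_{m,k}<\sigma,\qquad H_k<\inf_{x\in A_{m,k}}p(Y_k|x). \tag{4}$$

If it first fails at step $k$, set $D_m=k-m+1$. If it never fails, set $D_m=\infty$. The trial is *alive at time $n$* if $D_m>n-m$, an event in $\mathcal F_n$. These events are measurable by continuity and separability. Trials have two properties.

**(P1)** *The law of $D_0$ under $P_x$ and the measure $P_x(O\in\cdot\,,D_0=\infty)$ are the same for all $x\in B$.*

Indeed, under $P_x$ the density of $(Y_k,H_k)_{k<j}$ is $\prod_{k<j}\mathbf 1\{0<h_k<p(y_k|x_k)\}$. On $\{D_0>j\}$ this equals one for every $x\in B$. Now let $j\to\infty$.

**(P2)** *If trial $m$ is alive at time $n>m$, $A_{m,n}\subset B$ and $D_n=\infty$, then $D_m=\infty$.*

This holds because $A_{m,k}\subset A_{n,k}$ for all $k\ge n$.

Suppose that $q_*=P_{x_*}(D_0=\infty)>0$, and let $\widehat P$ be the law of $O$ under $P_{x_*}(\cdot\mid D_0=\infty)$.

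Given a set of eligible times, a *search* runs as follows. Let $t_1$ be the first eligible time, and let $t_{i+1}$ be the first eligible time at or after $t_i+D_{t_i}$. The search returns the first $t_i$ with $D_{t_i}=\infty$, or $\infty$ if there is none.

Let $\tau_0$ be returned by the search over times $n\ge0$ with $X_n\in B$. Let $\tau$ be returned by the search over times $n\ge1$ at which trial $0$ is alive and $A_{0,n}\subset B'$. Then $\tau$ is a function of $O$ alone. Set $\tau_{j+1}=\tau_j+\tau(T^{\tau_j}O)$.

In either search, the event $E_n=\{t_i=n\text{ for some }i\}$ belongs to $\mathcal F_n$. For the second search, (P2) gives

$$\{\tau=n\}=E_n\cap\{D_n=\infty\}\subset\{D_0=\infty\}.$$

Let $E$ be an event determined by $O_{0:n-1}$, and $G$ a measurable set of sequences. The Markov property and (P1) give

$$\widehat P(E,\ \tau=n,\ T^nO\in G)=P_{x_*}(E\cap E_n)\,\widehat P(G).$$

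So on $\{\tau<\infty\}$, the sequence $T^\tau O$ again has law $\widehat P$ and is independent of $O_{0:\tau-1}$. The same calculation applies to $\tau_0$.

Consequently, if all the $\tau_j$ are almost surely finite, they are regeneration times. Also $X_{\tau_j}\in B$ and $D_{\tau_j}=\infty$, so the diameter bound in (4) gives (2).

### A.2 Proof of Theorem 1

Extend $(X_n,O_n)$ to a two-sided stationary ergodic process. By (a) and Kingman's theorem, there is a constant $\kappa<1$ such that $K=\sup_k\kappa^{-k}\Lambda_k$ is almost surely finite. If $2rK<\sigma$, induction on $k$ shows that the image at time $k$ of the ball of radius $r$ about $X_0$ lies within $rK\kappa^k$ of $X_k$.

The event

$$H_k\ge\inf_{|x-X_k|<\kappa^k}p(Y_k|x)$$

has probability $E\,\delta(X_0,\kappa^k)$. This is summable by (b) and monotonicity of $\delta$, so the event occurs for only finitely many $k$. For those $k$ we still have $H_k<p(Y_k|X_k)$, and $p$ is continuous in the state.

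Hence, almost surely, every sufficiently small ball about $X_0$ satisfies the last two requirements in (4) at all steps. By Fubini's theorem, we can choose $x_*$ in the support of $\pi$ and $r>0$ so that $q_*>0$.

For an integer $N$, call a time $n$ *fresh* if

$$X_n\in B'',\qquad \sigma\Lambda_j\circ T^{n-j}<r/4\ \text{ for all }j\ge N,\qquad \varepsilon_{n-j}=0\ \text{ for }1\le j<N,\qquad D_n=\infty.$$

Kingman's theorem for $T^{-1}$ shows that the second requirement has probability tending to one as $N\to\infty$. Also $\pi(B'')>0$, the coins are independent of $(X,Y)$, and (P1) applies at time $n$. For large $N$, freshness therefore has positive probability. By the ergodic theorem, fresh times have positive density.

Let $n$ be fresh. Suppose that $m<n$, $X_m\in B$, and trial $m$ is alive at time $n$. Then $\varepsilon_m=1$, so $n-m\ge N$. All orbits from $B$ stay within $\sigma$ of the true orbit on $[m,n)$, so $A_{m,n}$ lies within $r/4$ of $X_n$. By (P2),

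$$A_{m,n}\subset B'\qquad\text{and}\qquad D_m=\infty. \tag{5}$$

It follows that a search is never waiting, at a fresh time, on a trial that will later fail. In particular, $\tau_0$ is at most the first nonnegative fresh time.

Now let $n>\tau_0$ be fresh, and let $\tau_j$ be the last of our times before $n$. By (5), $n$ is eligible in the search that starts from $\tau_j$. That search has not succeeded before $n$, so by (5) none of its earlier trials is alive at $n$. It therefore tries $n$, and $n=\tau_{j+1}$.

Thus the $\tau_j$ are finite and include every fresh time after $\tau_0$. They have positive lower density, so the strong law shows that the mean cycle length is finite. If every power of $P$ is ergodic, fresh times occur infinitely often in every residue class. The cycle lengths then have greatest common divisor one. □

### A.3 Proof of Theorem 2

Take $x_*$ from (f).

*Failure times.* Choose $\kappa<1$ with $\beta<\kappa^\alpha$. Let $2\sqrt r<\min(\sigma,1)$ and $r_k=\sqrt r\,\kappa^k$. Under $P_{x_*}$, if trial $0$ is alive at time $k$, then $A_{0,k}$ lies within $r\Lambda_k$ of $X_k$. Apart from the coin, the probability that it first fails at step $k$ is therefore at most

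$$P_{x_*}(r\Lambda_k\ge r_k)+E_{x_*}\delta(X_k,r_k)\le Cr^{\alpha/2}\left[(\beta\kappa^{-\alpha})^k+\kappa^{\alpha k}\right].$$

Here we used (d), (e) and $\sup_kE_{x_*}V(X_k)<\infty$. Fix $r$ so small that these bounds sum to at most $1/4$. Then $q_*\ge1/4$, and $E_{x_*}[e^{sD_0};D_0<\infty]<1$ for some $s>0$.

Let $\Sigma$ be the total duration of the failed trials in a search. By (P1) and the strong Markov property,

$$P(\Sigma\ge u)\le e^{-su}\sum_{i\ge0}\left(E_{x_*}[e^{sD_0};D_0<\infty]\right)^i\le Ce^{-su}. \tag{6}$$

*Visits to $B''$.* For large $R$ we have $PV\le\beta_1V+C\mathbf 1_{\{V\le R\}}$ with $\beta_1<1$. Let $N_j$ count the visits to $\{V\le R\}$ before time $j$. For a suitable $K>1$, the process $V(X_j)\beta_1^{-j}K^{-N_j}$ is a supermartingale. Hence $P_x(N_j\le cj)\le V(x)e^{-cj}$ for small $c$.

By (f), each such visit is followed $k$ steps later by a visit to $B''$ with conditional probability bounded below. We use every $k$th visit, compare with a binomial variable, and restart the chain at time $\lceil n/2\rceil$. This gives

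$$P_x\big(\#\{j\in[n/2,n]:X_j\in B''\}<cn\big)\le CV(x)e^{-cn}. \tag{7}$$

*Cycle lengths.* Every eligible time before the end of a search lies in $[t_i,t_i+D_{t_i})$ for some failed trial. So (6) and (7) give the stated bound for $\tau_0$.

By (d), we have $\Lambda_j<1/4$ for all $j\ge n/2$ outside an event of exponentially small $P_{x_*}$-probability. If also $D_0=\infty$, each visit counted in (7) is eligible in the search for $\tau$. Hence $\widehat P(\tau>n)\le Ce^{-cn}$.

*Aperiodicity.* Increase $R$ so that $P_{x_*}(V(X_j)>R)\le q_*/2$ for all $j$. Let $k$ and the lower bound $c$ be given by (f) for $B''$. Then

$$P_{x_*}(D_0>n,\ X_n\in B'',\ \Lambda_n<1/4)\ge cq_*/2-P_{x_*}(n-k<D_0<\infty)-P_{x_*}(\Lambda_n\ge1/4),$$

which is positive for large $n$. On this event $n$ is eligible. If also $\varepsilon_1=\cdots=\varepsilon_{n-1}=0$, the search tries $n$. Thus $\widehat P(\tau=n)>0$ for all large $n$.

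*The stationary distribution.* For $\tau_j\le n<\tau_{j+1}$, the approximation in (2) is a function of $\xi_n$. Its law therefore converges to a limit that does not depend on $X_0$. Since $\sigma$ can be arbitrarily small, the laws of $X_n$ are Cauchy in the Prokhorov metric, and their limit does not depend on $X_0$ either. By the weak Feller property this limit is stationary, and hence it is the only stationary distribution. □

### A.4 Proof of Theorem 3

Fix a symbol $y^\circ$, and let $x^\circ$ be the fixed point of $F_{y^\circ}$.

Suppose first that all eigenvalues have modulus less than one. Then (d) follows from $\Lambda_n\le\|M^n\|$, and (e) from $\delta(x,r)\le E_x\min(1,rG)$. Repeating $y^\circ$ gives (f). So Theorem 2 applies.

Otherwise write $x=(v,w)$, where $v$ and $w$ are the components in the contracting and expanding subspaces of $M$. The updates act on these components separately. Scale the norm $\|v\|$ and the coordinates for $w$ so that

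$$|M^kv|\le\|v\|/2,\qquad |M^{-k}w|\le|w|_\infty/2\qquad(k\ge0). \tag{8}$$

Let $\epsilon\in(0,1/2)$ be a constant to be chosen below. Take $m$ so large that, for all $L\ge m$, $\|M^Lv\|\le\epsilon\|v\|$ and $|M^{-L}w|_\infty\le\epsilon|w|_\infty$.

*Cubes.* A cube will mean an open dyadic cube of side at most one in the $w$-space. We position the grid so that $w^\circ$ is the center of a unit cube $Q^\circ$. Write $h(Q)$ for the side of $Q$, $|Q|$ for its volume, and $Q_j(w)$ for the cube of side $2^{-j}$ containing $w$. For a function $u\ge0$, set

$$a_Q(u)=\inf_Qu-\inf_{\text{parent of }Q}u\ \ge0,$$

where the second term is zero for a unit cube. For almost every $w$,

$$\sum_{Q\ni w,\ h(Q)\ge2^{-j}}a_Q(u)=\inf_{Q_j(w)}u. \tag{9}$$

If $u$ is continuous on an open set and zero outside it, then $u=\sum_Qa_Q(u)\mathbf 1_Q$ almost everywhere. In particular, the law of $X_0$ is a mixture of laws under which $v$ is fixed and $w$ is uniform on a cube.

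*A contracting model.* Start from such a pair $(v,Q)$. Run (1) for an independent number $L$ of steps, where $\varpi_l=P(L=l)=2^{m-1-l}$ for $l\ge m$. For a word $y$ of length $l$, the joint density of observing $y$ and ending at $w'$ is

$$u_{v,y}(w')=\frac{\varpi_l\;p(y|v,w)\,\mathbf 1_Q(w)}{|Q|\,|\det M_u|^{l}},\qquad w=F_y^{-1}(w').$$

Here $M_u$ is the expanding block of $M$, and $p(y|x)$ is the probability of the word. Define a new model with state $(v,Q)$, observation $(y,Q')$, and

$$\tilde p(y,Q'\mid v,Q)=|Q'|\,a_{Q'}(u_{v,y}),\qquad \tilde F_{(y,Q')}(v,Q)=(F_y(v),Q').$$

Drawing $(y,Q')$ from $\tilde p$, and then $w'$ uniformly on $Q'$, reproduces the density $u_{v,y}(w')$. By induction, the concatenated words of the new model have the law of $Y$.

Let the distance between $(v,Q)$ and $(\tilde v,\tilde Q)$ be $\min(1,\|v-\tilde v\|)$ if $Q=\tilde Q$, and one otherwise. Then $\tilde p$ and $\tilde F$ are continuous in the state. With $\sigma=1/2$, condition (d) holds because $\Lambda_n\le2^{-n}$.

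*The main estimate.* Let $\bar V(v,Q)$ be the average of $V(v,\cdot)$ over $Q$, and put $\Gamma=\sum_{k<L}G(X_k,Y_k)$. By (c) and (g), $E\Gamma^\alpha\le C\bar V$. Constants $C$ may now depend on $m$.

Fix $y$ and $w'\in F_y(Q)$, which determine the orbit and hence $\Gamma$. Let $\|\tilde v-v\|\le r\le1$ and suppose that $r\Gamma\le1$. Consider a cube $Q'\ni w'$.

If $Q'\not\subset F_y(Q)$, then $\inf_{Q'}u_{\tilde v,y}=0$ for every $\tilde v$. Otherwise, (8) shows that the orbits starting from $v$ or $\tilde v$ and ending in $Q'$ stay within distance one of the given orbit. By (g), replacing $v$ by $\tilde v$ changes $\inf_{Q'}u_{v,y}$ by a factor between $e^{-r\Gamma}$ and $e^{r\Gamma}$. In either case $a_{Q'}$ changes by at most $4r\Gamma u_{v,y}(w')$.

Similarly, if $Q_j(w')\subset F_y(Q)$, then $\inf_{Q_j(w')}u_{v,y}\ge(1-2^{-j}\Gamma)u_{v,y}(w')$. By (9),

$$\sum_{Q'\ni w',\ h(Q')\ge2^{-j}}\ \inf_{\|\tilde v-v\|\le r}a_{Q'}(u_{\tilde v,y})\ \ge\ u_{v,y}(w')\Big[\mathbf 1_{\{Q_j(w')\subset F_y(Q)\}}-\big(2^{-j}+4(j+1)r\big)\Gamma\Big]^+ .$$

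This is trivially true when $r\Gamma>1$. The indicator can vanish only if $w$ is within $\epsilon2^{-j}$ of the boundary of $Q$, which has probability at most $2d\epsilon2^{-j}/h(Q)$. Integrate over $w'$, sum over $y$, and use $\min(1,s)\le s^\alpha$. We obtain

$$1-\sum_{y,\ h(Q')\ge2^{-j}}\ \inf_{\|\tilde v-v\|\le r}\tilde p(y,Q'|\tilde v,Q)\ \le\ \left(\frac{2d\epsilon2^{-j}}{h(Q)}\right)^{\alpha}+C\bar V\,\big(2^{-j}+(j+1)r\big)^\alpha. \tag{10}$$

*Drift and continuity.* Taking $r=0$ in (10) gives $P(h(Q')<2^{-j})\le K2^{-j\alpha}$, where $K=(2d\epsilon/h(Q))^\alpha+C\bar V$. Therefore

$$E\,h(Q')^{-\alpha/2}\le1+\sum_{j\ge0}2^{(j+1)\alpha/2}\min(1,K2^{-j\alpha})\le1+C_\alpha\sqrt K,$$

where $C_\alpha$ depends only on $\alpha$. Choose $\epsilon$ so that $C_\alpha(2d\epsilon)^{\alpha/2}\le1/2$. Then

$$E\,h(Q')^{-\alpha/2}\le\tfrac12h(Q)^{-\alpha/2}+C\bar V .$$

The expectation of $\bar V$ at the next state equals $EV(X_L)$, which is at most $\beta\bar V+C$. So the new model satisfies (c) with $\tilde V=K_0\bar V+h^{-\alpha/2}$, for large $K_0$. Taking $2^{-j}\in(r/2,r]$ in (10) gives (e), with exponent $\alpha/2$.

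*Reachability.* The set $\{\tilde V\le R\}$ involves finitely many cubes and a bounded set of $v$. Fix one of these cubes $Q$, with center $w$. By (c), for every $n$ there is a word of length $n$ that takes $(0,w)$ into a fixed bounded set.

Under these words the contracting components stay bounded, while the images of $Q$ eventually contain any given bounded set. Append enough copies of $y^\circ$ to bring the contracting component as close to $v^\circ$ as required. Then take $n$ so large that the image of $Q$ under the whole word $y$ contains $Q^\circ$. Since $p$ is positive and continuous, $\tilde p(y,Q^\circ|v,Q)$ is bounded below for the $v$ in question. This proves (f) with $x_*=(v^\circ,Q^\circ)$ and $k=1$.

*Conclusion.* Theorem 2 applies to the new model. Under $P_{x_*}$ the word lengths are i.i.d. with geometric tails, and $\widehat P\le P_{x_*}/q_*$. The total length of a cycle therefore has an exponential moment.

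For every $l\ge m$, the observation consisting of $l$ copies of $y^\circ$ and the cube $Q^\circ$ has probability bounded below on $B$, and maps $B$ into $B'$. It forms a complete cycle with positive probability. So $Y$ is geometrically regenerative, with a cycle law that does not depend on the initial density.

By (c), the Cesàro averages of the laws of $X_n$ are tight. Any weak limit point is stationary, and its observation process is the stationary version of $Y$. □

We record one further fact. If $X_0$ is standard normal, (9) gives $P(h(Q)<2^{-j})\le C2^{-j}$ for the initial cube. If also $EV(X_0)<\infty$, then $E\tilde V<\infty$, and so the length of the initial word has an exponential moment.

### A.5 Proof of Theorem 7

Let $\bar Y$ be the two-sided stationary version given by Theorem 3 and Corollary 5. For a two-sided sequence, define

$$W_k(\eta)=\gamma+\sum_{i\in\mathbb Z}b_{k-i}(\eta)(U_i-\gamma),\qquad\phi_\eta=\log\psi(Y_0;W_0(\eta))-J(\eta).$$

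Write $S_nf=\sum_{k<n}f(T^k\bar Y)$. Let $\mathbb Q_\eta$ be the law of the model when $X_0$ is standard normal.

*Moments and approximation.* The proof of Corollary 5 works for every $s>0$, with one function $N$ for all $\eta$ near $\eta_0$. So all exponential moments of $|X_k|$ and $|U_k|$ are bounded, uniformly in $k$ and in these $\mathbb Q_\eta$. The variables $|U_k|$ also have all exponential moments under the stationary version. The $b_j$ and their first three derivatives are $O(\kappa^{|j|})$ on $K$, for some $\kappa<1$.

Under $\mathbb Q_{\eta_0}$, couple $Y$ with $\bar Y$ so that the coupling time has an exponential moment. By Hölder's inequality, the $k$th terms of $\ell_n(\eta)$ and $S_n\phi_\eta$ differ by $O(e^{-ck}+e^{-c(n-k)})$ in $L^2$. This remains true for their derivatives and after taking a supremum over $K$. Hence

$$\sup_{\eta\in K}\left|\nabla^i\big(\ell_n(\eta)-S_n\phi_\eta\big)\right|\quad\text{is bounded in }L^2,\qquad 0\le i\le3. \tag{11}$$

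For the other initial laws in the theorem the coupling time is finite, and the quantities in (11) are $O_P(1)$.

Let $f$ be $\phi_\eta-\phi_{\eta_0}$ or a directional derivative of $\phi_\eta$ at $\eta_0$. Then $f$ has all moments, and it can be approximated in $L^2$, at an exponential rate, by functions of finite windows. Since $\bar Y$ is geometrically β-mixing, the covariances of $f(T^k\bar Y)$ decay exponentially and $S_nf$ obeys the central limit theorem. If its asymptotic variance is zero, then $\operatorname{Var}S_nf$ is bounded, and

$$f-Ef=\chi\circ T-\chi\qquad\text{for some }\chi\in L^2. \tag{12}$$

For these two facts see Ibragimov and Linnik (1971, Secs. 18.6 and 18.2).

*An exact density.* Near any parameter in $K$, choose a basis matrix $\Xi_\eta$, smooth in $\eta$, that splits $M$ into a contracting block $M_s$ and an expanding block $M_u$. Write $X_k=\Xi_\eta(v_k,w_k)$. By Jensen's formula, $\log|\det M_u|=J(\eta)$.

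For fixed $Y_{0:n-1}$, the map $(v_0,w_0)\mapsto(v_0,w_n)$ is affine, with Jacobian $e^{nJ(\eta)}$. Under $\mathbb Q_\eta$, the triple $(v_0,Y_{0:n-1},w_n)$ therefore has density

$$L_n(\eta)=(2\pi)^{-d/2}|\det\Xi_\eta|\;e^{-|x_0|^2/2-nJ(\eta)}\prod_{k<n}\psi(Y_k;\gamma+x_k^{(1)}),$$

where $x_k$ solves (3) with boundary values $v_0$ and $w_n$.

Let $\hat x_k=\Xi_\eta(\hat v_k,\hat w_k)$ be the bounded two-sided solution of (3) when $U_i=\gamma$ outside $[0,n)$. Then $\gamma+\hat x_k^{(1)}=\widehat W_k$, and

$$x_k-\hat x_k=\Xi_\eta\big(M_s^k(v_0-\hat v_0),\ M_u^{k-n}(w_n-\hat w_n)\big).$$

Put $R_k=1+\sum_{0\le i<n}\kappa^{|k-i|}|U_i|$, increasing $\kappa<1$ if necessary. Locally uniformly in $\eta$, for $i\le3$,

$$|\nabla^i(\log L_n-\ell_n)|\le\sum_{k=0}^n(\kappa^k+\kappa^{n-k})\,e^{C(R_0+R_k+R_n+|v_0|+|w_n|)}. \tag{13}$$

All moments of the right side are bounded under $\mathbb Q_\eta$, uniformly in $n$ and in $\eta$ near $\eta_0$. We draw three conclusions.

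First, fix $\eta\in K$ and let $q_\eta(Y)$ be the $\mathbb Q_\eta$-probability of the observed word. Integrating $L_n(\eta)$ over boundary values in the unit ball gives $\log q_\eta(Y)\ge\ell_n(\eta)-O_P(1)$. The product of $q_\eta(Y)$ and a standard normal density in the true $(v_0,w_n)$ is a probability density. Its ratio to $L_n(\eta_0)$ therefore has $\mathbb Q_{\eta_0}$-expectation one. By (11) and (13),

$$S_n(\phi_\eta-\phi_{\eta_0})\quad\text{is bounded above in probability.} \tag{14}$$

Second, for fixed $n$ and $i\le3$, the moment bounds show that $\int|\nabla^iL_n|$ is bounded near $\eta_0$. We may therefore differentiate $\int L_n=1$ twice. The score has mean zero, and its covariance is $-E\nabla^2\log L_n$. Dividing by $n$ and using (11) and (13) gives

$$E\nabla\phi_{\eta_0}=0,\qquad\lim_n\frac1n\operatorname{Var}(S_n\nabla\phi_{\eta_0})=-E\nabla^2\phi_{\eta_0}=\mathcal I. \tag{15}$$

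Third, let $\mathcal R$ replace one fixed finite pattern of counts by another. Place the pattern in the middle of $[0,n)$ and hold $(v_0,w_n)$ fixed. The replacement changes $x_k$ by $O(\kappa^{|k-n/2|})$, so it changes $\log L_n(\eta_0)$ by $O_P(1)$. Letting $n\to\infty$, we find for each $\epsilon>0$ a constant $C$ such that

$$P(\bar Y\in A)\le C\,P(\bar Y\in\mathcal RA)+\epsilon$$

for all events $A$ that show the first pattern and depend on finitely many coordinates. By approximation this extends to all measurable $A$ showing that pattern. Thus *finite modifications preserve the null sets of $\bar Y$.*

**Proposition 8.** *Let $f=\phi_\eta-\phi_{\eta_0}$ with $\eta\in K$, or let $f=e\cdot\nabla\phi_{\eta_0}$. If $f=\chi\circ T-\chi$ almost surely for a measurable $\chi$, then $\eta=\eta_0$ or $e=0$, respectively.*

*Proof.* We begin with an argument in the style of Livšic (1972). Let $Y'=\mathcal R\bar Y$, with $\mathcal R$ acting as the identity when its pattern is absent. The law of $Y'$ is absolutely continuous with respect to that of $\bar Y$. Approximating $\chi$ in probability by functions of finite windows shows that $\chi(T^{\pm n}Y')-\chi(T^{\pm n}\bar Y)\to0$ in probability. By telescoping,

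$$\sum_{k\in\mathbb Z}\big[f(T^kY')-f(T^k\bar Y)\big]=0. \tag{16}$$

The series converges absolutely, because the $b_j$ decay exponentially and $|U_k|=o(|k|)$. Fix a realization for which (16) holds for all finite modifications.

Let $\Delta_k$ denote $W_k(\eta)-W_k(\eta_0)$ in the first case and $e\cdot\nabla W_k(\eta_0)$ in the second. Up to a constant, $f\circ T^k$ equals

$$Y_k\Delta_k-e^{W_k(\eta)}+e^{W_k(\eta_0)}\qquad\text{or}\qquad Y_k\Delta_k-\Delta_ke^{W_k(\eta_0)}.$$

We choose nonnegative integers $n_i$, positive exactly on a finite set $I\ni0$, such that

$$n_0\ne n_i\ \ (i\ne0),\qquad n_0\ne\sum_ib_{k-i}n_i\ \ (k\in\mathbb Z), \tag{17}$$

for each of the one or two sequences $b$ involved. To see that this is possible, note that only finitely many $k$ have $b_k=1$. For each of them the linear form $\sum_{i\ne0}b_{k-i}n_i$ is nontrivial, because $\sum_jb_j=1-\rho(1)/\theta(1)\ne1$. Choose the $n_i$, $i\ne0$, so that none of these forms vanishes. For all other $k$, $|b_k-1|$ is bounded below, so every sufficiently large $n_0$ satisfies (17).

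Start from any finite modification with $Y_i\ge1$ on $I$. Multiply each $Y_i$ by $j^{n_i}$, where $j$ is a positive integer, and put $u=\log j$. Each $W_k$ and $\Delta_k$ is then affine in $u$. By (16), the function

$$\mathcal E(u)=\sum_l\left[A_l(e^{\lambda_lu}-1)+B_l\,ue^{\lambda_lu}\right],$$

obtained by listing the changes in all the terms above, vanishes at every $u=\log j$. The exponents $\lambda_l$ are the numbers $n_i$ and $\sum_ib_{k-i}n_i$. They are bounded, and $\sum_l(|A_l\lambda_l|+|B_l|)<\infty$.

Thus $\mathcal E$ is entire of exponential type. It has at least $\lfloor e^R\rfloor$ zeros in $[0,R]$, so Jensen's formula gives $\mathcal E\equiv0$.

On the imaginary axis $\mathcal E'(u)=\mathcal A(u)+u\mathcal B(u)$, where

$$\mathcal A(u)=\sum_l(A_l\lambda_l+B_l)e^{\lambda_lu},\qquad\mathcal B(u)=\sum_lB_l\lambda_le^{\lambda_lu}$$

are almost periodic. Hence $\mathcal B$ tends to zero at infinity, so $\mathcal B\equiv0$, and then $\mathcal A\equiv0$. By (17), the exponent $n_0$ occurs only once, in the term with $A_l=Y_0\Delta_0$. Its Fourier coefficients in $\mathcal B$ and $\mathcal A$ vanish, so $\Delta_0=0$.

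This holds for every finite modification that is positive on $I$. Since $\Delta_0$ is affine in the $U_i$, all its coefficients vanish.

In the first case, $\rho/\theta$ and $\gamma\rho(1)/\theta(1)$ therefore agree at $\eta$ and $\eta_0$. Coprimality shows that both polynomials at $\eta$ are the same polynomial multiple of those at $\eta_0$. The degree condition makes this multiplier constant, hence equal to one. So $\eta=\eta_0$.

In the second case, the derivatives satisfy $\dot\rho\theta=\rho\dot\theta$ and $\dot\rho(0)=\dot\theta(0)=0$. The same argument gives $\dot\rho=\dot\theta=0$, and then $\dot\gamma=0$. □

*Completion of the proof.* Let $\eta\ne\eta_0$ and $f=\phi_\eta-\phi_{\eta_0}$. By (14), $Ef\le0$. If $Ef=0$, then (14) and the central limit theorem force the asymptotic variance to vanish. Then (12) contradicts Proposition 8.

Hence $\eta_0$ is the unique maximizer of the continuous function $E\phi_\eta$ on $K$. The uniform ergodic theorem and (11) give $\hat\eta_n\to\eta_0$ in probability. Likewise (12), (15) and Proposition 8 show that $\mathcal I$ is positive definite. A Taylor expansion now gives

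$$\sqrt n(\hat\eta_n-\eta_0)=\mathcal I^{-1}n^{-1/2}S_n\nabla\phi_{\eta_0}+o_P(1)\Rightarrow N(0,\mathcal I^{-1}).$$

Finally, under $\mathbb Q_{\eta_0}$, (11) and (13) give

$$\log\frac{L_n(\eta_0+h/\sqrt n)}{L_n(\eta_0)}=h\cdot n^{-1/2}S_n\nabla\phi_{\eta_0}-\tfrac12h^\top\mathcal Ih+o_P(1).$$

So the experiment that observes $(v_0,Y_{0:n-1},w_n)$ is locally asymptotically normal with information $\mathcal I$. Le Cam's third lemma shows that $\hat\eta_n$ is regular. By the convolution theorem (Hájek, 1970), the limit law of any regular estimator in this experiment is a convolution of $N(0,\mathcal I^{-1})$ with another law. This applies in particular to estimators based on $Y_{0:n-1}$ alone. □
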